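# Causal MMSE Dimension

Claude

*Autonomous unpublished manuscript*

***Abstract*—An orbit of a $C^2$ diffeomorphism of a compact manifold, drawn from an arbitrary ergodic invariant measure, is observed since the infinite past through a $C^1$ function in white Gaussian noise. We assume only that, almost surely, every unstable direction affects the past outputs to first order. We show that at high SNR the posterior of any finite block of past outputs is, on the scale of the noise, the image of the conditional measure on the true unstable manifold, reweighted by an explicit Gaussian kernel. We define the *causal MMSE dimension* from the product of snr and the MMSE of a long block, averaged over snr (dB), and prove that it equals the Ledrappier–Young unstable dimension. If the unstable direction is one-dimensional, the averaged filtering error is exactly the Cramér–Rao value times the ratio of entropy to Lyapunov exponent. In that case the averaging can be removed under a mixing condition, but not in general. Zero exponents and fractal unstable measures are allowed throughout.**

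***Index Terms*—Bernstein–von Mises theorem, high-SNR asymptotics, information dimension, Kolmogorov–Sinai entropy, Lyapunov exponents, minimum mean-square error (MMSE), nonlinear filtering.**

## I. Introduction

### A. Basic Setup

Wu and Verdú [1] studied the product of snr and the MMSE of a random variable in Gaussian noise. For a fractal input this product can oscillate, but its average over snr (dB) tends to the information dimension of the input, when that dimension exists and is finite. They concluded by asking what a causality constraint does to the high-SNR error for random processes. This paper answers the question for processes generated by smooth invertible dynamics.

Let $f$ be a $C^2$ diffeomorphism of a compact Riemannian manifold $\mathcal M$ without boundary. Let $\mu$ be an ergodic invariant probability measure, with Kolmogorov–Sinai entropy $h$, and let $g:\mathcal M\to\mathbb R^p$ be $C^1$. For $X\sim\mu$ and $k\in\mathbb Z$, put

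$$Z_k=g(f^kX),\qquad Y_k=Z_k+\epsilon N_k,\qquad \epsilon=\mathsf{snr}^{-1/2},\tag{1}$$

where the $N_k$ are independent standard Gaussian vectors, independent of $X$. We write $Y^k=(Y_j)_{j\le k}$, $Z_i^k=(Z_i,\dots,Z_k)$ and $\mathsf{mmse}(U|Y)=\mathbb E|U-\mathbb E[U|Y]|^2$. The average of a function of snr on the dB scale is

$$\operatorname{Av}F=\lim_{T\to\infty}\frac1{\log T}\int_1^TF(\mathsf{snr})\frac{\mathrm d\,\mathsf{snr}}{\mathsf{snr}}.\tag{2}$$

The corresponding upper and lower limits are $\overline{\operatorname{Av}}$ and $\underline{\operatorname{Av}}$.

### B. Main Contributions

Our one hypothesis on $g$ is that the Fisher information of the past is nondegenerate on the unstable subspace (Assumption 1). Under it we prove the following.

1. Telling the estimator which piece of unstable manifold contains $X$ changes the posterior of any finite block of past outputs by only $o(\epsilon)$ (Theorem 1). This reduces filtering over an infinite horizon to a static Gaussian problem (Theorem 2).

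2. If $\delta^u$ is the dimension of $\mu$ along unstable manifolds, then (Theorem 3)
$$\lim_{m\to\infty}\overline{\operatorname{Av}}\big[\mathsf{snr}\cdot\mathsf{mmse}(Z_{-m}^0|Y^0)\big]=\delta^u,\tag{3}$$
and the same holds with $\underline{\operatorname{Av}}$. In particular, the limit does not depend on $g$.

3. Suppose there is exactly one positive Lyapunov exponent $\lambda$, counted with multiplicity. Then (Theorem 4)
$$\operatorname{Av}\big[\mathsf{snr}\cdot\mathsf{mmse}(Z_0|Y^0)\big]=\frac h\lambda\,\mathsf{crb}(g),\tag{4}$$
where $\mathsf{crb}(g)$ is the Cramér–Rao value defined in (11). For several positive exponents we give two-sided bounds.

4. If a certain special flow is mixing, (4) holds as an ordinary limit (Theorem 5). A horseshoe shows that the ordinary limit can fail to exist otherwise.

### C. Connections to Asymptotic Statistics

On a fixed time interval, with a smooth prior and a nondegenerate observation map, (1) is a regular parametric model. The Bernstein–von Mises theorem then makes the posterior asymptotically Gaussian.

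Here the horizon is infinite before the noise is sent to zero, and the prior may be singular. Theorem 2 is the form the Bernstein–von Mises theorem takes in this regime. The posterior collapses in the stable and neutral directions. In the unstable directions the likelihood becomes Gaussian, but the prior need not wash out.

### D. Related Work

Sanz-Alonso and Stuart [8] proved that the long-time filtering error is $O(1/\mathsf{snr})$ for dissipative systems with a squeezing property. Paulin *et al.* [9] proved Gaussian approximations of the filter on a fixed time interval for smooth prior densities. Cramér–Rao bounds and maximum-likelihood filters for tent maps appear in [10]. For uniformly hyperbolic systems, smoothing is studied in [11] and filter stability in [12].

For linear time-varying models, the Kalman covariance collapses onto the unstable–neutral subspace [13]. The survey [14] describes the numerical evidence for a similar collapse in nonlinear filters. Bounds on filtering errors derived from the I-MMSE relation [2] are given in [15]. These works do not determine the stationary high-SNR error for a general invariant measure.

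We use the entropy theory of Ledrappier and Young [3] as a tool. The passage from mutual information to averaged MMSE follows [1, Th. 8]. The cancellation of a possibly nonintegrable term in the proof of Theorem 1 is in the spirit of [4]. Describing the small scales of a hyperbolic Cantor set by a special flow, as we do for Theorem 5, is an idea of Bedford and Fisher [16].

### E. Organization

Section II gives the definitions and the background from ergodic theory. Section III describes the optimal filter. Section IV identifies the causal MMSE dimension, and Section V evaluates the filtering error. Section VI concludes. The more technical proofs are in the appendices.

## II. Causal MMSE Dimension

### A. Definitions

*Definition 1:* For a stationary process $Z$ observed as $Y_k=Z_k+\epsilon N_k$, let

$$\overline{\mathscr D}_{\rm c}(Z)=\lim_{m\to\infty}\overline{\operatorname{Av}}\big[\mathsf{snr}\cdot\mathsf{mmse}(Z_{-m}^0|Y^0)\big],\tag{5}$$

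and define $\underline{\mathscr D}_{\rm c}(Z)$ in the same way with $\underline{\operatorname{Av}}$. If the two agree, their value $\mathscr D_{\rm c}(Z)$ is the *causal MMSE dimension* of $Z$.

By stationarity, $\mathsf{mmse}(Z_{-m}^0|Y^0)=\sum_{\ell=0}^m\mathsf{mmse}(Z_0|Y^\ell)$. Thus (5) adds up the errors at all lookaheads, with no division by $m$.

*Definition 2:* A map $\tau:\mathcal M\to\mathbb R^q$ is a *target* if $\tau=\Theta(g\circ f^{-m},\dots,g)$ for some $m$ and some $C^1$ map $\Theta$ with bounded derivative.

Blocks of past outputs are targets. If some delay map $(g\circ f^{-m},\dots,g)$ is an embedding, then every $C^1$ map on $\mathcal M$ is a target. This includes the state itself, in any Euclidean embedding, and its future values.

### B. Unstable Manifolds and Unstable Dimension

Let $E^u_x$ be the sum of the Oseledets subspaces with positive exponents, and let $u$ be its dimension. We take $u\ge1$ and treat $u=0$ in Remark 2. The following facts are classical. They hold for $\mu$-a.e. $x$, and all objects depend measurably on $x$.

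**(P1)** ([5].) The unstable manifold $W^u(x)$ is an injectively immersed $C^1$ manifold tangent to $E_x^u$, and $fW^u(x)=W^u(fx)$. Let $d^u$ be its intrinsic distance. There is a constant $a>0$ such that every compact $C\subset W^u(x)$ admits a constant $c$ with

$$d^u(f^{-k}y,f^{-k}z)\le c\,e^{-ak}d^u(y,z),\qquad y,z\in C,\ k\ge0.\tag{6}$$

**(P2)** ([4], [3, Part I].) There is a measurable partition $\xi$ whose atom $\xi(x)$ contains a neighborhood of $x$ in $W^u(x)$ and lies in a compact $u$-dimensional disc in $W^u(x)$. The partition $f^{-1}\xi$ refines $\xi$, and $H(f^{-1}\xi\,|\,\xi)=h<\infty$.

**(P3)** ([3, Part II].) Let $\mu_x$ be the conditional measure on $\xi(x)$, and let $B^u(x,r)$ be the $d^u$-ball. There is a constant $\delta^u\in[0,u]$, the *unstable dimension*, such that

$$\lim_{r\downarrow0}\frac{\log\mu_x(B^u(x,r))}{\log r}=\delta^u.\tag{7}$$

Moreover, $\delta^u=\sum_i\gamma_i$ and $h=\sum_i\lambda_i\gamma_i$ for some $\gamma_i\ge0$, where the $\lambda_i$ are the distinct positive exponents. In particular, $\delta^u=h/\lambda$ if $u=1$.

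Let $S_k$ be the atom of $\xi$ containing $f^kX$, viewed as a random element of a standard Borel space. By (P2), $S_k$ determines $S_{k-1}$, and $H(S_0|S_{-j})=jh$.

### C. Fisher Information of the Past

For $y\in W^u(x)$ define the sequence

$$G_x(y)=\big(G_{x,k}(y)\big)_{k\ge0},\qquad G_{x,k}(y)=g(f^{-k}y)-g(f^{-k}x).\tag{8}$$

By (6) and dominated convergence, $G_x:W^u(x)\to\ell^2$ is continuous, and it is differentiable at $x$. Its derivative there is $A_xv=(D(g\circ f^{-k})_xv)_{k\ge0}$. The Fisher information of $Y^0$ along $E_x^u$, per unit snr, is the quadratic form

$$J_x(v)=|A_xv|^2,\qquad v\in E^u_x.\tag{9}$$

It obeys the Kalman recursion in information form:

$$J_{fx}(Df_xv)=J_x(v)+|Dg_{fx}Df_xv|^2.\tag{10}$$

*Assumption 1:* $J_x$ is positive definite for $\mu$-a.e. $x$.

For a target $\tau$, let $\kappa_1(x)\ge\dots\ge\kappa_u(x)$ be the eigenvalues of the form $|D\tau_xv|^2$ on $E_x^u$ relative to $J_x$. They are bounded by $\sup\|D\Theta\|^2$. The *Cramér–Rao value* of $\tau$ is

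$$\mathsf{crb}(\tau)=\int\sum_{i=1}^u\kappa_i\,\mathrm d\mu=\int\operatorname{tr}\big(D\tau_xJ_x^{-1}D\tau_x^*\big)\,\mu(\mathrm dx).\tag{11}$$

*Remark 1:* Assumption 1 holds if $g$ is an immersion. It is also typical for a single scalar sensor. Let $\mu$ be nonatomic, let $n=\dim\mathcal M$, and embed $\mathcal M$ in a Euclidean space. The points $x,\dots,f^{-(n-1)}x$ are a.s. distinct, and a polynomial of degree at most $2n-1$ can have any prescribed gradients at $n$ distinct points. Hence the Jacobian determinant at $x$ of the delay map of length $n$ is a nonzero polynomial in the coefficients. By Fubini's theorem, Assumption 1 holds for Lebesgue-a.e. real polynomial $g$ of degree at most $2n-1$.

*Lemma 1:* Under Assumption 1:

1. For every $j\ge0$, $X$ is a.s. a measurable function of $(S_{-j},(Z_k)_{k<-j})$.
2. For every bounded measurable $\psi$, $\mathbb E[\psi(X)|S_0,Y^0]\to\psi(X)$ in $L^2$ as $\epsilon\to0$.
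3. There are sets $B_1\subset B_2\subset\cdots$ with $\mu(B_L)\to1$ such that, for $x\in B_L$ and $y\in\xi(x)$,
$$|G_x(y)|\ge L^{-1}d^u(x,y),\qquad|G_{x,k}(y)|\le Le^{-ak}d^u(x,y).\tag{12}$$

*Proof:* Appendix A. ∎

Put $\theta_{L,m}=L^4\sum_{k>m}e^{-2ak}$, which vanishes as $m\to\infty$. By (12),

$$\sum_{k>m}|G_{x,k}(y)|^2\le\theta_{L,m}|G_x(y)|^2,\qquad x\in B_L,\ y\in\xi(x).\tag{13}$$

## III. The Optimal Filter at High SNR

### A. The Unstable Manifold as Side Information

It is shown in [1, Th. 9] that discrete side information does not change the MMSE dimension. The variable $S_0$ is in general not discrete, and $Y^0$ need not determine it at any finite SNR. Nevertheless it becomes useless as $\mathsf{snr}\to\infty$. Let $\mathsf W_2$ denote the quadratic Wasserstein distance.

***Theorem 1:*** Under Assumption 1, for every target $\tau$,

$$\mathbb E\,\mathsf W_2^2\big(P_{\tau(X)|Y^0},\,P_{\tau(X)|Y^0,S_0}\big)=o(1/\mathsf{snr}).\tag{14}$$

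Consequently,

$$\mathsf{mmse}(\tau(X)|Y^0)=\mathsf{mmse}(\tau(X)|Y^0,S_0)+o(1/\mathsf{snr}).\tag{15}$$

The idea is that a new observation carries at most $h$ nats about $X$, and still carries almost $h$ nats when $S_0$ is known. So $S_0$ says almost nothing about new observations. The next lemma turns this into a statement about posteriors.

*Lemma 2:* Consider a family of triples $(U,A,S)$, where $U$ takes values in a fixed $\mathbb R^d$. Let $N$ be standard Gaussian in $\mathbb R^d$ and independent of the triple. If $I(S;U+N|A)\to0$ along the family, then

$$\mathbb E\,\mathsf W_2^2\big(P_{U|A,U+N},\,P_{U|A,S,U+N}\big)\to0.$$

*Proof:* Appendix B. ∎

*Proof of Theorem 1:*

*Step 1: An upper bound without side information.* Let $\mathcal P$ be a finite partition on whose cells $g$ varies by at most $\eta$. The $Y_k$ are independent given $X$, so conditioning on more of the past decreases the information in $Y_0$. By the chain rule and stationarity,

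$$nI(X;Y_0|Y^{-1})\le I(X;Y_1^n)\le H\Big(\bigvee_{k=1}^nf^{-k}\mathcal P\Big)+\frac{n\eta^2\mathsf{snr}}2.$$

Dividing by $n$, and letting $n\to\infty$ and then $\eta\to0$, we obtain

$$I(X;Y_0|Y^{-1})\le h.\tag{16}$$

*Step 2: A lower bound with side information.* Fix snr and define

$$\begin{aligned}\iota(s)&=I(X;Y^0|S_0=s),\\ \alpha(s)&=I(S_0;Y^{-1}|S_{-1}=s),\\ \beta(s)&=I(X;Y_0|Y^{-1},S_0=s).\end{aligned}$$

By (12), the past outputs of the points of one atom form a set of finite $\ell^2$ diameter. Hence $\iota<\infty$ a.s., although $\iota$ need not be integrable. The function $\beta$ is bounded because $g$ is, and $\mathbb E\alpha(S_{-1})\le h$.

Stationarity gives $I(X;Y^{-1}|S_{-1}=s)=\iota(s)$. Since $S_0$ is a function of $X$ and determines $S_{-1}$, the chain rule gives

$$\iota(S_{-1})=\alpha(S_{-1})+\mathbb E[\iota(S_0)-\beta(S_0)\,|\,S_{-1}].$$

Thus $\mathbb E[\iota(S_0)|S_{-1}]=\iota(S_{-1})+\Psi$, where $\Psi=\mathbb E[\beta(S_0)|S_{-1}]-\alpha(S_{-1})$ is integrable. For every $K$, stationarity and Jensen's inequality give

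$$\mathbb E\min\{\iota(S_{-1}),K\}=\mathbb E\min\{\iota(S_0),K\}\le\mathbb E\min\{\iota(S_{-1})+\Psi,K\}.$$

The last integrand minus the first is dominated by $|\Psi|$ and tends to $\Psi$ as $K\to\infty$. Therefore $\mathbb E\Psi\ge0$, that is,

$$I(X;Y_0|Y^{-1},S_0)\ge I(S_0;Y^{-1}|S_{-1})=h-H(S_0|S_{-1},Y^{-1}).\tag{17}$$

Subtracting (17) from (16) yields

$$I(S_0;Y_0|Y^{-1})\le H(S_0|S_{-1},Y^{-1}).\tag{18}$$

*Step 3: The high-SNR limit.* Fix $j\ge0$ and condition on $S_{-j}$. As $\epsilon\to0$, $Y^{-j-1}$ converges to $(Z_k)_{k<-j}$ in the product topology. Lower semicontinuity of mutual information, Fatou's lemma and Lemma 1.1 give

$$\liminf_{\epsilon\to0}I(S_0;Y^{-j-1}|S_{-j})\ge H(S_0|S_{-j}).$$

The right side is finite, so

$$H(S_0|S_{-j},Y^{-j-1})\to0.\tag{19}$$

The case $j=1$ shows that both sides of (18) tend to zero. For fixed $m$, the chain rule and stationarity now give

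$$\begin{aligned}I(S_0;Y_{-m}^0|Y^{-m-1})&=\sum_{j=0}^mI(S_0;Y_{-j}|Y^{-j-1})\\&\le(m+1)I(S_0;Y_0|Y^{-1})+\sum_{j=0}^mH(S_0|S_{-j},Y^{-j-1})\to0.\end{aligned}$$

Lemma 2, with $U=Z_{-m}^0/\epsilon$, $A=Y^{-m-1}$ and $S=S_0$, proves (14) for the block $Z_{-m}^0$. Every target is a Lipschitz function of such a block, so (14) holds in general.

Finally, the two MMSEs in (15) differ by the mean squared distance between the posterior means. This is at most the left side of (14). ∎

### B. Shape of the Posterior

Choose measurably a $C^1$ chart $p_x$ from a neighborhood $O_x\subset\xi(x)$ of $x$ in $W^u(x)$ into $E_x^u$, with $p_x(x)=0$ and $Dp_x(x)=\mathrm{id}$. Shrink $O_x$ so that $|p_x(y)|$ and $d^u(x,y)$ agree within a factor of two. Let $\nu_x$ be the image of $\mu_x|_{O_x}$ under $p_x$.

Define $V\in E_X^u$ by requiring

$$\langle A_XV,A_Xv\rangle=\sum_{k\ge0}\langle N_{-k},D(g\circ f^{-k})_Xv\rangle\quad\text{for all }v\in E_X^u.$$

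Given $X$, the vector $V$ is centered Gaussian with covariance $J_X^{-1}$. Consider the random probability measure

$$\pi_\epsilon(\mathrm dv)\ \propto\ \exp\Big(-\frac{\mathsf{snr}}2J_X(v-\epsilon V)\Big)\,\nu_X(\mathrm dv).\tag{20}$$

It is the posterior in a static problem with prior $\nu_X$, true value $0$, and Gaussian noise of covariance $J_X^{-1}/\mathsf{snr}$.

***Theorem 2:*** Under Assumption 1, let $\tau$ be a target, and let $\pi_\epsilon^\tau$ be the image of $\pi_\epsilon$ under $v\mapsto\tau(X)+D\tau_Xv$. Then

$$\sqrt{\mathsf{snr}}\;\mathsf W_2\big(P_{\tau(X)|Y^0},\,\pi^\tau_\epsilon\big)\to0\quad\text{in probability}.\tag{21}$$

*Proof:* Appendix C. ∎

Neither Theorem 1 nor Theorem 2 involves averaging over snr. To express their consequence for estimation errors, put

$$\Delta_\tau=\frac{\mathbb E[\tau(X)|Y^0]-\tau(X)}\epsilon,\qquad e_\epsilon=\frac1\epsilon\int v\,\pi_\epsilon(\mathrm dv),$$

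and write $\Delta_m$ for $\Delta_\tau$ when $\tau(X)=Z_{-m}^0$. By (21),

$$\Delta_\tau-D\tau_Xe_\epsilon\to0\quad\text{in probability}.\tag{22}$$

Comparison with the estimator $\Theta(Y_{-m}^0)$ gives the uniform bound

$$\|\Delta_\tau\|_4\le2\sup\|D\Theta\|\cdot\|N_{-m}^0\|_4.\tag{23}$$

This bound remains valid when the estimator is also given a function of $X$.

## IV. Relationship Between Causal MMSE Dimension and Unstable Dimension

***Theorem 3:*** Under Assumption 1, the causal MMSE dimension of $Z$ exists, and

$$\mathscr D_{\rm c}(Z)=\delta^u.\tag{24}$$

The proof uses a localized statement, which is also needed in Section V.

*Lemma 3:* Under Assumption 1, fix $L$ and $m$.

1. If $\psi\ge0$ is bounded, measurable and zero outside $B_L$, then
$$(1-\theta_{L,m})\,\delta^u\!\!\int\!\psi\,\mathrm d\mu\le\underline{\operatorname{Av}}\,\mathbb E[\psi(X)|\Delta_m|^2]\le\overline{\operatorname{Av}}\,\mathbb E[\psi(X)|\Delta_m|^2]\le\delta^u\!\!\int\!\psi\,\mathrm d\mu.\tag{25}$$
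2. If $Q$ is a bounded measurable field of positive semidefinite matrices, then
$$\limsup_{\epsilon\to0}\mathbb E\langle\Delta_m,Q(X)\Delta_m\rangle\le\int\operatorname{tr}Q\,\mathrm d\mu.\tag{26}$$

*Proof:* Appendix D. ∎

*Proof of Theorem 3:* We have $\mathsf{snr}\cdot\mathsf{mmse}(Z_{-m}^0|Y^0)=\mathbb E|\Delta_m|^2$. Apply (25) with $\psi=\mathbf 1_{B_L}$. Letting $m\to\infty$ and then $L\to\infty$ gives $\underline{\mathscr D}_{\rm c}(Z)\ge\delta^u$.

For the converse, fix $m$. By (23), $\mathbb E[|\Delta_m|^2\mathbf 1_{\{X\notin B_L\}}]\to0$ as $L\to\infty$, uniformly in snr. Hence (25) gives $\overline{\operatorname{Av}}\,\mathbb E|\Delta_m|^2\le\delta^u$ for every $m$. ∎

Applied to $f^{-1}$, Theorem 3 identifies the stable dimension $\delta^s$. A measure with no zero exponent has information dimension $d(\mu)=\delta^u+\delta^s$ [6], [7]. The information dimension therefore splits into two estimation-theoretic parts.

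*Corollary 1:* Suppose that $\mu$ has no zero Lyapunov exponent, and that Assumption 1 holds for both $f$ and $f^{-1}$. Then, with $\check Z_k=Z_{-k}$,

$$d(\mu)=\mathscr D_{\rm c}(Z)+\mathscr D_{\rm c}(\check Z).$$

*Remark 2:* If $u=0$, then $h=\delta^u=0$. By (16), $I(X;Y_{-m}^0|Y^{-m-1})=0$. Lemma 2 with $S=X$ then shows that (24) holds in this case too.

## V. Evaluation of the Filtering Error

### A. A Single Target

Let $\mathcal K=\{w\in[0,1]^u:\sum_iw_i=\delta^u\}$, and put $F_\tau(\mathsf{snr})=\mathsf{snr}\cdot\mathsf{mmse}(\tau(X)|Y^0)$.

***Theorem 4:*** Under Assumption 1, every target satisfies $\limsup_{\mathsf{snr}\to\infty}F_\tau\le\mathsf{crb}(\tau)$ and

$$\int\min_{w\in\mathcal K}\sum_iw_i\kappa_i\,\mathrm d\mu\ \le\ \underline{\operatorname{Av}}\,F_\tau\ \le\ \overline{\operatorname{Av}}\,F_\tau\ \le\ \int\max_{w\in\mathcal K}\sum_iw_i\kappa_i\,\mathrm d\mu.\tag{27}$$

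In particular, if $u=1$ and $\lambda$ is the positive exponent, then

$$\operatorname{Av}F_\tau=\frac h\lambda\,\mathsf{crb}(\tau).\tag{28}$$

*Proof:* Appendix E. ∎

The factor $h/\lambda$ in (28) is the same for every sensor satisfying Assumption 1 and for every target. The next corollary isolates the effect of causality.

*Corollary 2:* Under Assumption 1, $\mathsf{mmse}(Z_0|(Y_k)_{k\in\mathbb Z})=o(1/\mathsf{snr})$. In contrast, $\underline{\operatorname{Av}}[\mathsf{snr}\cdot\mathsf{mmse}(Z_0|Y^0)]>0$ whenever $h>0$.

*Proof:* By (9) and (11), $\sum_{\ell\ge0}\mathsf{crb}(g\circ f^{-\ell})=u$, so the terms tend to zero. The first claim follows from Theorem 4 and stationarity.

If $h>0$, then $\delta^u>0$ by (P3). The second claim follows from Theorem 3, since $\mathsf{mmse}(Z_{-m}^0|Y^0)\le(m+1)\,\mathsf{mmse}(Z_0|Y^0)$. ∎

### B. Convergence Without Averaging

Let $u=1$. Choose a measurable norm $|\cdot|_x$ on $E_x^u$, for example a Lyapunov norm, such that

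$$r(x)=\log\big(|Df_xv|_{fx}/|v|_x\big)$$

is positive and integrable. The *special flow under $r$* is translation in $t$ on $\mathcal M\times\mathbb R$, modulo the identification $(x,t)\sim(fx,t-r(x))$. It preserves the normalized restriction of $\mu\times\mathrm{Leb}$ to $\{0\le t<r(x)\}$.

***Theorem 5:*** Suppose that Assumption 1 holds, that $u=1$, and that this flow is mixing. Then, for every target,

$$\mathsf{mmse}(\tau(X)|Y^0)=\frac h\lambda\cdot\frac{\mathsf{crb}(\tau)}{\mathsf{snr}}+o\Big(\frac1{\mathsf{snr}}\Big).\tag{29}$$

*Proof:* Appendix F. ∎

For example, let $\mu$ be the equilibrium state of a Hölder potential on a mixing, locally maximal hyperbolic set with $u=1$. The flow is mixing if the logarithms of the absolute unstable multipliers of the periodic orbits lie in no discrete subgroup of $\mathbb R$ [17], [18].

### C. An Oscillating Example

*Example 1:* Fix an integer $M\ge3$. Let $f$ be a diffeomorphism of the sphere containing a horseshoe in the unit square, with branches

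$$(z,y)\mapsto\Big(Mz-i(M-1),\ \frac{y+i(M-1)}M\Big),\qquad i=0,1.$$

Let $\mu$ be the symmetric Bernoulli measure, and let $g(z,y)=z$ on the square. The horizontal segments form a partition satisfying (P2). The $M$-ary digits of $Z_0$ are independent and equiprobable on $\{0,M-1\}$, and $Z_0$ is independent of $S_0$.

Given $S_0$, the value $Z_{-k}-M^{-k}Z_0$ is known. Thus $Y^0$ amounts to one observation of $Z_0$ at signal-to-noise ratio $J\,\mathsf{snr}$, where $J=M^2/(M^2-1)$. By [1, Th. 16], the product of snr and the static MMSE of $Z_0$ is $\Phi(\log\mathsf{snr})+o(1)$, where $\Phi$ is $2\log M$-periodic with mean $\log2/\log M$. So (15) gives

$$\mathsf{snr}\cdot\mathsf{mmse}(Z_0|Y^0)=J^{-1}\Phi(\log(J\,\mathsf{snr}))+o(1).$$

The static product increases to $\Phi(0)$ along $\mathsf{snr}=M^{2k}$ [1, Lemma 9], so $\Phi(0)\ge\mathsf{mmse}(Z_0|Z_0+N_0)$. This lower bound stays away from zero as $M\to\infty$, because $Z_0$ is within $1/M$ of a fair bit. The mean of $\Phi$ tends to zero. Hence $\Phi$ is nonconstant for large $M$, and the average in (28) cannot be replaced by a limit.

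## VI. Conclusion

For smooth invertible dynamics satisfying Assumption 1, high-SNR filtering from the infinite past reduces to static estimation on one unstable manifold. The unstable dimension plays the role that the information dimension plays in [1].

For $u\ge2$, Theorem 2 describes the filter and Theorem 3 evaluates the total error. For a single target, however, (27) in general gives only bounds, and we have not shown that $\operatorname{Av}F_\tau$ exists. Non-Gaussian noise, noninvertible maps and infinite-dimensional systems are not treated here.

## Appendix A: Proof of Lemma 1

The sets below are defined by conditions on all $y$ in a Borel family of sets. They are therefore coanalytic, hence $\mu$-measurable.

Since $A_x$ is injective, $|G_x(y)|/d^u(x,y)$ is bounded away from zero for $y$ near $x$. So there are $r_0>0$ and a set $\Gamma$ of positive measure such that $G_x(y)\ne0$ whenever $x\in\Gamma$ and $0<d^u(x,y)<r_0$.

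By ergodicity, almost every $x$ has $f^{-n}x\in\Gamma$ for infinitely many $n\ge0$. For $y\in W^u(x)$ we have $d^u(f^{-n}x,f^{-n}y)\to0$. Hence, for a.e. $x$ and every $y\in W^u(x)\setminus\{x\}$,

$$g(f^{-k}y)\ne g(f^{-k}x)\quad\text{for infinitely many }k\ge0.\tag{30}$$

*Part 1.* Points with the same $S_{-j}$ lie on one unstable manifold. By (30), the map $X\mapsto(S_{-j},(Z_k)_{k<-j})$ is injective on a Borel set of full measure. Its inverse is measurable by the Lusin–Souslin theorem.

*Part 2.* By part 1, $\psi(X)$ can be approximated in $L^2$ by bounded functions of $S_0$ and finitely many $Z_k$, $k\le0$, that are continuous in the $Z_k$. Substituting $Y_k$ for $Z_k$ changes such a function by $o(1)$ in $L^2$. The conditional expectation is at least as accurate.

*Part 3.* The second bound in (12) holds for some $L=L(x)$ by (6). The first holds near $x$, as noted above. It extends to the compact closure of $\xi(x)$, because $G_x$ is continuous and, by (30), vanishes only at $x$. Let $B_L$ be the set on which both bounds hold with constant $L$. ∎

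## Appendix B: Proof of Lemma 2

Let $P=P_{U|A}$ and $Q=P_{U|A,S}$, and let $\varphi$ be the density of $N$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\|(Q-P)*\varphi\|_1\le\sqrt{2I(S;U+N|A)}\to0.\tag{31}$$

Let $\hat P$ and $\hat Q$ be the conditional laws of $N$ given $(A,U+N)$ and given $(A,S,U+N)$. Since $U=(U+N)-N$, it suffices to prove $\mathbb E\,\mathsf W_2^2(\hat P,\hat Q)\to0$.

For a Borel set $C$, Bayes' formula expresses $\hat P(C)$ as the ratio $(P*(\mathbf 1_C\varphi))/(P*\varphi)$ evaluated at $U+N$, and similarly for $\hat Q(C)$. Given $(A,S)$, the density of $U+N$ is $Q*\varphi$. Therefore

$$\mathbb E|\hat Q(C)-\hat P(C)|\le\mathbb E\|(Q-P)*(\mathbf 1_C\varphi)\|_1+\mathbb E\|(Q-P)*\varphi\|_1.\tag{32}$$

The Fourier transform of $\varphi$ has no zeros. By Wiener's Tauberian theorem, for each $\eta>0$ some finite sum $\sum_ic_i\varphi(\cdot-z_i)$ is within $\eta$ of $\mathbf 1_C\varphi$ in $L^1$. Then

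$$\|(Q-P)*(\mathbf 1_C\varphi)\|_1\le2\eta+\sum_i|c_i|\,\|(Q-P)*\varphi\|_1.$$

Together with (31), this shows that (32) tends to zero.

Partition the ball $\{|z|\le R\}$ into finitely many cells $C$ of diameter at most $\eta$. Match as much mass of $\hat P$ and $\hat Q$ as possible within each cell, and couple the rest arbitrarily. Both random measures have the law of $N$ as their mean, so

$$\mathbb E\,\mathsf W_2^2(\hat P,\hat Q)\le\eta^2+2R^2\sum_C\mathbb E|\hat Q(C)-\hat P(C)|+4\,\mathbb E\big[|N|^2\mathbf 1_{\{|N|>R\}}\big].$$

Take the limit along the family, and then let $\eta\to0$ and $R\to\infty$. ∎

## Appendix C: Proof of Theorem 2

By Theorem 1, we may add $S_0$ to the conditioning. The past outputs of two points in one atom differ by an element of $\ell^2$. By the Cameron–Martin formula, $P_{X|Y^0,S_0}(\mathrm dy)\propto e^{\ell(y)}\mu_X(\mathrm dy)$, where

$$\ell(y)=\frac1\epsilon\sum_{k\ge0}\langle N_{-k},G_{X,k}(y)\rangle-\frac{|G_X(y)|^2}{2\epsilon^2}.$$

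Define $\tilde\ell$ on $O_X$ by replacing $G_X(y)$ with $A_Xp_X(y)$, and put $\tilde\ell=-\infty$ elsewhere. Completing the square shows that $\pi_\epsilon$ is the image under $p_X$ of the probability measure proportional to $e^{\tilde\ell}\mu_X$.

Write $\rho(y)=d^u(X,y)/\epsilon$. Almost surely $\sum_ke^{-ak}|N_{-k}|<\infty$. By (12) and dominated convergence over $k$, the following hold a.s., with a finite random constant $C$ independent of $\epsilon$:

- (a) $\ell,\tilde\ell\le C\rho-\rho^2/C$ on $\xi(X)$.
- (b) $\ell,\tilde\ell\ge-C$ on $\{\rho\le1\}$ for all small $\epsilon$.
- (c) For each $R$, $\ell-\tilde\ell\to0$ uniformly on $\{\rho\le R\}$.

The measure $\mu_x$ need not be doubling, so the tails require an argument. Put

$$T_\epsilon(x)=\frac1{\mu_x(B^u(x,\epsilon))}\int\Big(1+\frac{d^u(x,y)}\epsilon\Big)^{-u-1}\mu_x(\mathrm dy).$$

Fix an atom $s$, with conditional measure $\mu_s$. By (P2), the atom is bi-Lipschitz equivalent to a bounded subset of $\mathbb R^u$. A grid of mesh proportional to $\epsilon$ cuts it into cells $D$ of diameter less than $\epsilon$. For $x\in D$, the denominator in $T_\epsilon(x)$ is at least $\mu_s(D)$. Hence

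$$\int T_\epsilon\,\mathrm d\mu_s\le\int\sum_D\sup_{x\in D}\Big(1+\frac{d^u(x,y)}\epsilon\Big)^{-u-1}\mu_s(\mathrm dy)\le C_s,$$

where $C_s<\infty$ does not depend on $\epsilon$. Thus $T_\epsilon(X)$ is bounded in probability.

By (a) and (b), under either of the two normalized measures and for small $\epsilon$, the integral of $1+\rho^2$ over $\{\rho>R\}$ is at most

$$e^C\,T_\epsilon(X)\,\sup_{z>R}\,(1+z)^{u+3}e^{Cz-z^2/C}.\tag{33}$$

This tends to zero in probability as $R\to\infty$, uniformly in $\epsilon$. Combined with (c), it shows that the two normalized measures merge in total variation weighted by $1+\rho^2$, in probability.

Finally, the maps $y\mapsto(\tau(y)-\tau(X))/\epsilon$ and $y\mapsto D\tau_Xp_X(y)/\epsilon$ are bounded by a constant times $\rho$. They differ by $o(1)$ uniformly on $\{\rho\le R\}$. This proves (21). ∎

The bound (33) also shows that $e_\epsilon$ is bounded in probability.

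## Appendix D: Proof of Lemma 3

Write $N=N_{-m}^0$, so that $\Delta_m=N-\mathbb E[N|Y^0]$. Put $\Delta'=N-\mathbb E[N|Y^0,S_0]$. By Theorem 1, $\Delta_m-\Delta'\to0$ in $L^2$.

### A. Proof of (26)

Let $\hat Q=\mathbb E[Q(X)|Y^0,S_0]$. By Lemma 1.2, $\hat Q\to Q(X)$ in $L^2$. The orthogonality principle gives

$$\mathbb E\langle\Delta',\hat Q\Delta'\rangle\le\mathbb E\langle N,\hat QN\rangle.$$

By the fourth-moment bound (23), we may replace $\hat Q$ with $Q(X)$ on both sides at a cost of $o(1)$. Since $N$ is independent of $X$, the right side becomes $\int\operatorname{tr}Q\,\mathrm d\mu$.

### B. Proof of (25)

By uniform approximation with simple functions, it suffices to take $\psi=\mathbf 1_B$ with $B\subset B_L$.

Let $\Delta''=N-\mathbb E[N|Y^0,S_0,\mathbf 1_B(X)]$. On $\{X\in B\}$, the posterior probability of $B$ given $(Y^0,S_0)$ tends to one in probability, by Lemma 1.2. The conditional second moment of $N$ is bounded in probability. So $\mathbf 1_B(X)(\Delta'-\Delta'')\to0$ in probability, and in $L^2$ by (23). It is therefore enough to prove (25) for $\Delta''$.

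Fix a typical atom $s$ with $\mu_s(B)>0$, and condition on $\{S_0=s,\ X\in B\}$. Under this conditioning, put

$$I_s=I(X;Y^0),\qquad E_{s,m}=\mathsf{mmse}(Z_{-m}^0|Y^0),\qquad E_s=\lim_{m\to\infty}E_{s,m}.$$

Identify the atom with a bounded subset of $\mathbb R^u$, and let $[X]_\epsilon$ be the cell of the $\epsilon$-grid containing $X$. By (7) and the Lebesgue–Besicovitch density theorem, $\mu_s(\cdot|B)$ has local dimension $\delta^u$ almost everywhere. A compactly supported measure with constant local dimension has that information dimension [7]. Hence $H([X]_\epsilon)/\log(1/\epsilon)\to\delta^u$.

We claim that

$$I_s=H([X]_\epsilon)+O(1).\tag{34}$$

- *Upper bound.* By (12), the past outputs of the points of $B$ in one cell have $\ell^2$ diameter $O(\epsilon)$. So $I(X;Y^0|[X]_\epsilon)=O(1)$.
- *Lower bound.* Choose $n$ with $\theta_{L,n}\le1/2$. By (12) and (13), $X\mapsto Z_{-n}^0$ is bi-Lipschitz on the part of the atom in $B$. An approximate least-squares estimate over that set has error $O(\epsilon(1+|N_{-n}^0|))$. The grid indices of $X$ and of this estimate differ by an integer vector with bounded second moment. So $H([X]_\epsilon|Y^0)=O(1)$.

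The I-MMSE relation [2] states that $I_s(T)=\frac12\int_0^TE_s(\mathsf{snr})\,\mathrm d\,\mathsf{snr}$. It extends from finite blocks to the present input, which is bounded in $\ell^2$ after a deterministic translation, by martingale and dominated convergence. With (34) it gives

$$\operatorname{Av}[\mathsf{snr}\cdot E_s]=\lim_{T\to\infty}\frac{2I_s(T)}{\log T}=\delta^u.\tag{35}$$

An MMSE is half the mean squared distance between two independent draws from the posterior. Applying (13) to the two draws gives

$$(1-\theta_{L,m})E_s\le E_{s,m}\le E_s.\tag{36}$$

Finally,

$$\mathbb E[\mathbf 1_B(X)|\Delta''|^2]=\int\mu_s(B)\,\mathsf{snr}\,E_{s,m}\,P_{S_0}(\mathrm ds),$$

and $0\le\mathsf{snr}\,E_{s,m}\le(m+1)p$. So Fatou's lemma applies in both directions, and (35) and (36) give (25). ∎

## Appendix E: Proof of Theorem 4

Fix $L$, and take $m$ so large that $\theta_{L,m}<1$. Let $A_{x,m}$ be the derivative of $X\mapsto Z_{-m}^0$ at $x$, restricted to $E_x^u$. Letting $y\to x$ in (13) gives

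$$(1-\theta_{L,m})J_x(v)\le|A_{x,m}v|^2\le J_x(v),\qquad x\in B_L.$$

For $x\in B_L$, let $\Pi(x)$ be the orthogonal projection onto the range of $A_{x,m}$. Let $K(x)$ be the positive semidefinite matrix that vanishes on the orthogonal complement of this range and satisfies

$$\langle A_{x,m}v,K(x)A_{x,m}v\rangle=|D\tau_xv|^2,\qquad v\in E_x^u.$$

Its eigenvalues on the range satisfy $\kappa_i\le\kappa_{i,m}\le\kappa_i/(1-\theta_{L,m})$.

Apply (22) both to $\tau$ and to the block $Z_{-m}^0$. With (23), it shows that on $\{X\in B_L\}$,

$$|\Delta_\tau|^2-\langle\Delta_m,K\Delta_m\rangle\to0,\qquad|\Delta_m|^2-\langle\Delta_m,\Pi\Delta_m\rangle\to0\quad\text{in }L^1.\tag{37}$$

For a bounded measurable function $t\ge0$, decompose

$$K=t\Pi+(K-t\Pi)^+-(K-t\Pi)^-.$$

Use (25) for the first term and (26) for the other two. Let $m\to\infty$, and then let $L\to\infty$ using (23). We obtain

$$\overline{\operatorname{Av}}\,F_\tau\le\int\Big(t\delta^u+\sum_i(\kappa_i-t)^+\Big)\mathrm d\mu,\tag{38}$$

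$$\underline{\operatorname{Av}}\,F_\tau\ge\int\Big(t\delta^u-\sum_i(t-\kappa_i)^+\Big)\mathrm d\mu.\tag{39}$$

Let $j=\max\{1,\lceil\delta^u\rceil\}$. The choices $t=\kappa_j$ in (38) and $t=\kappa_{u+1-j}$ in (39) give (27).

With $t=0$, only (26) is used and no averaging is needed. This gives $\limsup F_\tau\le\mathsf{crb}(\tau)$. If $u=1$, then $\mathcal K=\{h/\lambda\}$, which gives (28). ∎

## Appendix F: Proof of Theorem 5

One-dimensional unstable manifolds admit a nonstationary linearization [19]. That is, there is a measurable family of $C^1$ diffeomorphisms $p_x:W^u(x)\to E^u_x$ with

$$p_x(x)=0,\qquad Dp_x(x)=\mathrm{id},\qquad p_{fx}\circ f=Df_x\circ p_x.$$

We use their restrictions as the charts in (20).

By recurrence and (6), the interiors of the atoms $(f^k\xi)(x)$, $k\ge0$, increase to $W^u(x)$. The conditional measures on these atoms agree up to constant factors. Patching them and applying $p_x$ gives a locally finite measure $\bar\nu_x$ on $E_x^u$. It is proportional to $\nu_x$ near $0$, and $(Df_x)_*\bar\nu_x\propto\bar\nu_{fx}$.

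Fix $R,K>0$, and let $V'$ be standard Gaussian on $(E_x^u,|\cdot|_x)$. Let $\bar v(x,t)$ be the mean of $e^tv$ under the probability measure proportional to

$$\exp\big(-\tfrac12|e^tv-V'|_x^2\big)\,\mathbf 1_{\{|e^tv|_x\le R\}}\,\bar\nu_x(\mathrm dv).$$

Put $U(x,t)=\mathbb E\min\{|\bar v(x,t)|_x^2,K\}$. The equivariance of $\bar\nu_x$ gives $U(x,t)=U(fx,t-r(x))$. So $U$ is a bounded function on the space of the special flow.

Write $J_x=e^{2b(x)}|\cdot|_x^2$, $\epsilon=e^{-t}$ and $\tilde F(t)=F_\tau(e^{2t})$. We use three facts.

- By (22), $|\Delta_\tau|^2-\kappa_1(X)J_X(e_\epsilon)\to0$ in probability.
- The family $|\Delta_\tau|^2$ is uniformly integrable by (23), and $J_X(e_\epsilon)$ is bounded in probability.
- By (33), conditioning $\pi_\epsilon$ on $\{J_X(v)\le R^2\epsilon^2\}$ changes $e_\epsilon$ by an amount that vanishes in probability as $\epsilon\to0$ and then $R\to\infty$.

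Hence, for any $\eta>0$, we can choose $K$ and then $R$ so that

$$\limsup_{t\to\infty}\Big|\tilde F(t)-\int\kappa_1(x)\,U(x,t+b(x))\,\mu(\mathrm dx)\Big|\le\eta.\tag{40}$$

Fix $c>0$. The average over $[t,t+c]$ of the integral in (40) equals

$$\iint\chi(x,s)\,U(x,s+t)\,\mathrm ds\,\mu(\mathrm dx),\qquad\chi(x,s)=\frac{\kappa_1(x)}c\,\mathbf 1_{[0,c]}(s-b(x)).\tag{41}$$

The function $\chi$ is integrable on $\mathcal M\times\mathbb R$. Summing it over identified points gives an integrable function on the space of the flow. Thus (41) is the correlation of an integrable function with a bounded one, and it converges as $t\to\infty$ by mixing.

Since $\eta$ is arbitrary, $c^{-1}\int_t^{t+c}\tilde F$ converges as well. By (28), its limit is $(h/\lambda)\,\mathsf{crb}(\tau)$.

The MMSE $e^{-2t}\tilde F(t)$ is nonincreasing in $t$, so

$$\frac{e^{-2c}}c\int_t^{t+c}\tilde F\ \le\ \tilde F(t)\ \le\ \frac{e^{2c}}c\int_{t-c}^t\tilde F.$$

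Letting $t\to\infty$ and then $c\to0$ proves (29). ∎
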